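# Path-wise Reparameterization and the Entropy Cost of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a control from simulated trajectories requires the gradient of an expected cost with respect to the current state. Under chaotic dynamics, backpropagation has variance exponential in the horizon, and likelihood-ratio methods have variance of order $1/\lambda$ at noise level $\lambda$. We determine the smallest error that any method can achieve from noisy cost values and cost gradients. For every smooth volume-preserving flow on the torus, with no hyperbolicity or ergodicity assumption, the minimax mean squared error from $N$ long rollouts is asymptotically $2h_{\rm KS}/(\lambda N)$, where $h_{\rm KS}$ is the Kolmogorov–Sinai entropy. The path-wise reparameterization trick attains this value with explicit adapted matrices. At shorter horizons the error follows a staircase: each Lyapunov exponent $\chi>0$ adds $2\chi/(\lambda N)$ once the horizon passes $\log(1/\lambda)/(2\chi)$.

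## 1 Introduction

Many algorithms for stochastic optimal control fit the control to a Monte Carlo estimate of a state gradient. There are two classical estimates. One differentiates the simulated trajectory, and fails when nearby trajectories separate exponentially. The other differentiates the law of the noise, and fails when the noise is weak. Weakly perturbed chaotic systems defeat both.

Stochastic Optimal Control Matching (SOCM; Domingo-Enrich, Han, Amos, Bruna and Chen, 2023) uses a family of estimators that contains both extremes. Its *path-wise reparameterization trick* moves the trajectory along a matrix-valued function $M$ and compensates with a Girsanov weight. The matrices are then trained to reduce the variance. This raises two questions. How small can the variance be made? And could a method outside the family do better?

We answer both in the weak-noise regime. Our contributions are the following:

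- We find the minimax error of gradient estimation, with its leading constant, as a function of the horizon (Theorem 1). The lower bound covers all estimators, including biased, nonlinear and anticipating ones.
- At long horizons the constant is twice the Kolmogorov–Sinai entropy, and the path-wise reparameterization trick attains it (Theorem 2).
- For arbitrary smooth drifts and every noise level $\lambda\le1$, the sum of the positive Lyapunov exponents of the noisy system gives a lower bound (Theorem 3).

## 2 Framework

### 2.1 Setup and Preliminaries

On the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, consider
$$dX_s=b(X_s)\,ds+\sqrt\lambda\,\sigma\,dB_s,\qquad X_0=x. \tag{1}$$
Here $b$ is $C^\infty$, $\sigma$ is a constant invertible matrix with columns $\sigma_i$, and $\lambda\in(0,1]$. Put
$$a=\sigma\sigma^\top,\qquad \ell=\tfrac12\log(1/\lambda),\qquad A_s=Db(X_s).$$
Let $J_{r,s}$ solve $\partial_sJ_{r,s}=A_sJ_{r,s}$ with $J_{r,r}=I$, and write $J_s=J_{0,s}$. Let $\mu_\lambda$ be the stationary law of (1). It is Lebesgue measure when $\operatorname{div}b=0$.

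**Lyapunov exponents.** Let $\varphi_t$ be the flow of $b$, with Lyapunov exponents $\chi_1(x)\ge\dots\ge\chi_d(x)$. When $\operatorname{div}b=0$, define
$$\Sigma(\theta)=\int_{\mathbb T}\sum_i\chi_i(x)\,\mathbf 1\{\chi_i(x)>\theta\}\,dx,\qquad\theta\ge0 .$$
This function is nonincreasing and right-continuous. Pesin's formula says that $\Sigma(0)=h_{\rm KS}$. Smooth volume-preserving flows with $h_{\rm KS}>0$ exist in every dimension $d\ge3$ (Hu, Pesin and Talitskaya, 2004).

**The estimation problem.** A *cost* with horizon $T$ is a smooth function $F(X_{t_1},\dots,X_{t_n})$, where the times $t_j\in[0,T]$ are at least one unit apart. The target is
$$\gamma_F(x)=\sigma^\top\nabla_x\mathbb E_xF .$$
This is the gradient with respect to a control that enters through $\sigma$ at time zero.

A *rollout* consists of a path of (1) and possibly noisy evaluations $\hat F,\hat g_1,\dots,\hat g_n$ such that
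$$\mathbb E[\hat F|X]=F,\quad \mathbb E[\hat g_j|X]=\nabla_jF,\quad \mathbb E[\hat F^2|X]\le1,\quad \mathbb E[|\hat g_j|^2|X]\le L^2. \tag{2}$$
An *estimator* is any randomized function of $N$ independent rollouts. It may use $b,\sigma,\lambda,x$ and the times $\mathbf t=(t_j)$.

Let $R_{\mathbf t}(x)$ be the minimax value of $\mathbb E|\hat\gamma-\gamma_F(x)|^2$ over all costs and evaluation laws satisfying (2). The *normalized risk* is
$$\mathcal R=\lambda N\,\sup_{\mathbf t}\int R_{\mathbf t}(x)\,\mu_\lambda(dx).$$
It is nondecreasing in $T$.

**Linear rules.** A *rule* for a direction $z\in\mathbb R^d$ is a process $\psi$ and a random variable $S$ such that, for every cost,
$$\partial_z\mathbb E_xF=\mathbb E_x\big[DF[\psi]+FS\big],\qquad DF[\psi]=\sum_j\langle\nabla_jF,\psi_{t_j}\rangle. \tag{3}$$
Both may depend on the whole path and on extra randomness. The sum of rules for $z$ and $z'$ is a rule for $z+z'$. The *size* of a rule is
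$$\|S\|_{L^2}+L\sum_{j=0}^{\lfloor T\rfloor}\ \sup_{s\in[j,j+1)\cap[0,T]}\|\psi_s\|_{L^2}. \tag{4}$$
Let $\mathcal C_L(x,T)$ be the sum over $i$ of the infimal squared size of a rule for $\sigma_i$. Averaging $\hat FS+\sum_j\langle\hat g_j,\psi_{t_j}\rangle$ over the rollouts and using Minkowski's inequality gives
$$N R_{\mathbf t}(x)\le\mathcal C_L(x,T). \tag{5}$$

**Lemma 1** (Path-wise reparameterization trick; Domingo-Enrich et al., 2023, App. C.2). *Let $h$ be adapted and bounded on $[0,T]$, and set*
$$\dot\psi_s=A_s\psi_s-\sigma h_s,\qquad\psi_0=z,\qquad S=\lambda^{-1/2}\int_0^T\langle h_s,dB_s\rangle .$$
*Then (3) holds for every bounded $C^1$ functional $F$ of the path with bounded derivative $DF$.*

In the notation of SOCM, $\psi_s=M(s)^\top z$. Formulas of this kind go back to Bismut (1984); see also Arnaudon and Thalmaier (2010). The choice $h=0$ is backpropagation. The choice $h_s=\sigma^{-1}J_sz\,\mathbf 1_{s<1}$ gives the *closing rule*
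$$\psi_s=(1-s)_+J_sz,\qquad S=\langle z,S^0\rangle,\qquad\|S^0\|_{L^4}\le C\lambda^{-1/2}. \tag{6}$$

### 2.2 Existing approaches and related work

**Gradients of chaotic systems.** The explosion of path-wise gradients is documented by Lea et al. (2000), Parmas et al. (2018) and Metz et al. (2021), and surveyed by Shu et al. (2026). Remedies mix path-wise and likelihood-ratio estimates (Parmas et al., 2018; Suh et al., 2022; Oden, 2026), or damp the tangent equation and correct with a Girsanov weight (Ni, 2025). These works construct estimators or optimize within a family. We know of no earlier sharp bound over all estimators for chaotic dynamics. Under uniform hyperbolicity, linear response theory integrates by parts only along expanding directions (Ruelle, 1997; Chandramoorthy and Wang, 2022). Lemma 5 below is a finite-time, nonuniform form of that idea.

**Control and information.** For linear systems, the least power needed for stabilization is twice the sum of the real parts of the unstable poles (Braslavsky et al., 2007). Lemma 3 is a cocycle version of this Bode-type formula. The feedback we use is the finite-horizon Gramian feedback of Kleinman (1970) and Kwon and Pearson (1977). The identity between information and control energy in Lemma 7 is classical (Föllmer, 1985; Mitter and Newton, 2003).

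**Entropy under weak noise.** Kifer (1984) recovered the entropy of hyperbolic attractors from small random perturbations. Zurek and Paz (1994) argued that weak noise produces entropy at the Lyapunov rate. Without hyperbolicity, Lyapunov exponents can be discontinuous under perturbation (Bochi, 2002). We avoid this obstacle by working at times of order $\ell$, with a simple case of the avalanche principle of Goldstein and Schlag (2001). Using Yomdin's theory to turn expansion into entropy follows Kozlovski (1998) and Burguet (2020).

## 3 The Entropy Cost of a Gradient

**Theorem 1** (Lyapunov staircase). *Suppose $\operatorname{div}b=0$, and let $\theta,\varepsilon>0$. There are $L_0,N_0$ such that, for each $L\ge L_0$, all sufficiently small $\lambda$ and all $N\ge N_0$, the risk at horizon $T=\log(1/\lambda)/(2\theta)$ satisfies*
$$2\Sigma(\theta)-\varepsilon\ \le\ \mathcal R\ \le\ 2\Sigma(\theta-)+\varepsilon .$$

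We have $\Sigma(\theta-)=\Sigma(\theta)$ for all but countably many $\theta$. Thus an unstable direction is free, to leading order, until it has had time to amplify the noise to size one. From then on it costs twice its exponent.

For long horizons the optimal estimator is explicit. Given a look-ahead time $H$, define
$$P_H(x)=\Big(\int_0^HD\varphi_s(x)^{-1}\,a\,D\varphi_s(x)^{-\top}ds\Big)^{-1}.$$

> **Algorithm 1: Look-ahead reparameterization**
>
> 1. Along each rollout, compute $P_H(X_s)$ from the noiseless flow started at $X_s$.
> 2. Solve $\dot\Psi_s=(A_s-aP_H(X_s))\Psi_s$ with $\Psi_0=\sigma$.
> 3. Return the average over rollouts of $\ \sum_j\Psi_{t_j}^\top\hat g_j+\hat F\,\lambda^{-1/2}\int_0^T\Psi_s^\top P_H(X_s)\,\sigma\,dB_s$.

**Theorem 2** (Entropy law). *Suppose $\operatorname{div}b=0$, and let $\varepsilon>0$. There are $K,H,L_0,N_0$ such that, for each $L\ge L_0$ and all sufficiently small $\lambda$,*
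$$|\mathcal R-2h_{\rm KS}|\le\varepsilon\qquad\text{for all }T\ge K\ell,\ N\ge N_0 .$$
*Algorithm 1 is unbiased, and its normalized risk is at most $2h_{\rm KS}+\varepsilon$ for all $T$ and $N$.*

For a general drift, let $\Sigma_\lambda$ be the sum of the positive Lyapunov exponents of the noisy system (1).

**Theorem 3** (General drifts). *Let $b$ be any smooth vector field on $\mathbb T$.*

*(i) For every $\varepsilon>0$ there are $K,L_0,N_0$ such that $\mathcal R\ge2\Sigma_\lambda-\varepsilon$ for all $\lambda\in(0,1]$, $T\ge K(1+\ell)$, $L\ge L_0$ and $N\ge N_0$.*

*(ii) If $\mu_\lambda\to\nu$ weakly along a sequence $\lambda\to0$, then for each $L$, along that sequence,*
$$\limsup\ \sup_{T,N}\mathcal R\le2\int\sum_i\chi_i^+\,d\nu .$$

The two bounds agree whenever $\Sigma_\lambda$ converges to the last integral.

**Proof sketch.** Full proofs are in Appendix B. For the lower bound, observe the trajectory at unit intervals with a small fixed precision. The score of these observations with respect to $x$ defines a family of hard costs, so the risk is at least their Fisher information. Integrated over the horizon, this Fisher information equals $2/\lambda$ times the information that the observations carry about the noise. Yomdin's theory shows that a set of trajectories consistent with the observations cannot contain much expanded volume. The information is therefore at least about $\sum_i(\chi_iT-\ell)_+$, whose slope in $T$ is the staircase.

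For the upper bound, Algorithm 1 damps the fast directions, and a determinant identity computes the energy it spends. Slow directions are differentiated path-wise. A small anticipating correction stops them from leaking into the fast ones. ∎

**Comparison with scalar damping.** The rule $\psi_s=e^{-\beta s}J_sz$ stays bounded only if $\beta$ is at least the top exponent of (1). When $\det J_s=1$, its weights for the directions $\sigma_i$ satisfy
$$\lambda\sum_i\mathbb ES_i^2=\beta^2\int_0^Te^{-2\beta s}\,\mathbb E\|\sigma^{-1}J_s\sigma\|_{\rm F}^2\,ds\ge\frac{\beta d}2\,(1-e^{-2\beta T}).$$
Scalar damping pays for all $d$ dimensions. Algorithm 1 pays only for the unstable ones.

**Consequence for the SOCM loss.** Theorem 2, inequality (5) and Lemmas 2–3 give the following statement, which involves no evaluation noise.

**Corollary 1.** *Suppose $\operatorname{div}b=0$, $\lambda\to0$ and $T/\ell\to\infty$. Consider rules for $\sigma_1,\dots,\sigma_d$, adapted or not, for which the sum over $j$ in (4) is $o(\lambda^{-1/2})$ uniformly in $x$. The least attainable value of $\int\sum_i\mathbb E_xS_i^2\,dx$ is $(2h_{\rm KS}+o(1))/\lambda$.*

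To apply this to SOCM, take a control problem with state cost $f$, terminal cost $g$, smooth value function $V$ and optimal control $u^*=-\sigma^\top\nabla V$. Write $\nabla b=(Db)^\top$. Along optimal trajectories, the matching vector field is
$$w=\sigma^\top\Big(-\int_t^TM\nabla f\,ds-M(T)\nabla g+\int_t^T(M\nabla b-\dot M)\sigma^{-\top}(u^*ds+\sqrt\lambda\,dB)\Big).$$
By the Hamilton–Jacobi–Bellman equation, $p_s=\nabla V(X_s,s)$ obeys $dp=-(\nabla f+\nabla b\,p)\,ds+\sqrt\lambda\,\nabla^2V\sigma\,dB$. Itô's formula for $Mp$ then gives
$$w-u^*(X_t,t)=\sqrt\lambda\,\sigma^\top\int_t^T(M\nabla b^*-\dot M)\sigma^{-\top}dB,\qquad b^*=b+\sigma u^*.$$
The right side is $\lambda(S_i)_{i\le d}$, where the $S_i$ are the weights of Lemma 1 for the drift $b^*$. Suppose $b^*$ is a fixed, autonomous, divergence-free field. Under the conditions of Corollary 1, the least average conditional variance of $w$ is then $(2h_{\rm KS}(b^*)+o(1))\lambda$.

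## 4 Conclusion

For weakly perturbed conservative flows, the Kolmogorov–Sinai entropy is the exact statistical price of a long-horizon state gradient, and path-wise reparameterization is minimax optimal.

The result has limits. It is a worst-case statement over costs that see the trajectory at many times, and particular costs can be easier. It concerns state gradients, which are the regression targets of matching methods, and says nothing about the linear response to a fixed smooth parameter. Our proofs give no rate at which $\lambda$ must be small. For dissipative systems, closing the gap in Theorem 3 remains open.

## Appendix A. Conventions and cited results

Constants $C$ never depend on $\lambda,x,T$ or $N$. Integrals of infima over $x$ are upper integrals; all our bounds are by measurable functions. We write $s_i(J)$ for the singular values and $\|J\|_{(k)}=\|\wedge^kJ\|=s_1\cdots s_k$. We also put $\chi^{(k)}=\chi_1+\dots+\chi_k$.

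**Oseledets' theorem.** Let $\nu$ be a $\varphi$-invariant probability measure. For $\nu$-almost every $x$, we have $t^{-1}\log s_i(D\varphi_t(x))\to\chi_i(x)$. The $\chi_i$ are bounded and invariant. The vectors with growth rate below $\theta$ form a measurable invariant subspace $E_\theta(x)$.

Let $E=E_\theta$ or $E=\{0\}$. Then $E(x)^\perp$ has an orthonormal basis whose growth rates under $D\varphi_t(\varphi_{-t}x)^\top$ are the exponents not carried by $E$.

**The Yomdin–Gromov lemma** (Yomdin, 1987; Gromov, 1987, §3). For a $C^r$ map $\gamma:[0,1]^k\to\mathbb R^d$, let $|\gamma|_r=\max_{1\le i\le r}\sup\|D^i\gamma\|$. Call $\gamma$ an *$r$-chart* if $|\gamma|_r\le1$. For any $C^r$ map $\gamma$, the part of its image in a unit ball is covered by the images of at most $C(r,d)(1+|\gamma|_r)^{k/r}$ $r$-charts.

## Appendix B. Proofs of Section 3

### B.1 The look-ahead rule

**Lemma 2.** *Fix $H$. For small $\lambda$, the choice $h_s=\sigma^\top P_H(X_s)\psi_s$ in Lemma 1 has size at most*
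$$\lambda^{-1/2}\big(z^\top P_H(x)z\big)^{1/2}+C_HL|z|$$
*for every $x$ and $T$.*

*Proof.* Write $P=P_H$ and $A=Db$. We have
$$P(\varphi_tx)^{-1}=D\varphi_t\Big(\int_t^{t+H}D\varphi_s^{-1}aD\varphi_s^{-\top}ds\Big)D\varphi_t^\top .$$
Differentiating at $t=0$ gives
$$b\cdot\nabla P+A^\top P+PA-PaP=-P\,D\varphi_H^{-1}aD\varphi_H^{-\top}P\preceq-2\eta P$$
for some $\eta>0$, by compactness. Since $P$ is smooth, $\frac\lambda2\sum_{i,j}a_{ij}\partial_{ij}P\preceq\eta P$ for small $\lambda$. As $\dot\psi=(A-aP)\psi$, Itô's formula yields
$$\frac d{ds}\mathbb E[\psi^\top P\psi]\le-\mathbb E|h|^2-\eta\,\mathbb E[\psi^\top P\psi].$$
Hence $\lambda\mathbb ES^2=\mathbb E\int|h|^2ds\le z^\top P(x)z$, and $\mathbb E|\psi_s|^2\le C_He^{-\eta s}|z|^2$. ∎

**Lemma 3.** *Let $\nu$ be invariant, and let $E=E_\theta$ or $E=\{0\}$. Put*
$$\mathcal E_H(x)=\sum_i\min_{e\in E(x)}(\sigma_i-e)^\top P_H(x)(\sigma_i-e).$$
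*Then $\limsup_{H\to\infty}\int\mathcal E_H\,d\nu\le2\int\sum'\chi_i^+\,d\nu$, where $\sum'$ runs over the exponents not carried by $E$.*

*Proof.* If the rows of $\omega$ are any basis of $E^\perp$, then
$$\min_{e\in E}(z-e)^\top P(z-e)=(\omega z)^\top(\omega P^{-1}\omega^\top)^{-1}\omega z .$$
Fix $y$, and let the rows of $\omega$ be the orthonormal basis of $E(y)^\perp$ from Appendix A. Put $K_t=D\varphi_t(\varphi_{-t}y)$ and
$$G_t(y)=\int_0^t\omega K_raK_r^\top\omega^\top dr .$$
The rows of $\omega K_t$ span $E(\varphi_{-t}y)^\perp$, and $\omega K_tP_t(\varphi_{-t}y)^{-1}K_t^\top\omega^\top=G_t$. Therefore
$$\mathcal E_t(\varphi_{-t}y)=\operatorname{Tr}\big(G_t^{-1}\omega K_taK_t^\top\omega^\top\big)=\frac d{dt}\log\det G_t(y).$$
Since $\mathcal E_t$ is nonincreasing in $t$ and $\nu$ is invariant,
$$(H-1)\int\mathcal E_H\,d\nu\le\int(\log\det G_H-\log\det G_1)\,d\nu .$$
Here $\log\det G_1$ is bounded and $\log\det G_H\le CH$. Hadamard's inequality bounds $\det G_H$ by the product of its diagonal entries. So $\limsup H^{-1}\log\det G_H\le2\sum'\chi_i^+$ almost everywhere. The reverse Fatou lemma concludes. ∎

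### B.2 Lyapunov exponents at logarithmic times

In B.2 and B.3, $\operatorname{div}b=0$, the point $x$ is uniformly distributed, and $\lambda\to0$. We write $o(\ell)$ for a random quantity whose ratio to $\ell$ tends to zero in probability.

**Lemma 4.** *For every $K$ and $k$,*
$$\sup_{0\le r\le s\le K\ell}\Big|\log\|J_{r,s}\|_{(k)}-(s-r)\chi^{(k)}(x)\Big|=o(\ell).$$

*Proof.* Let $m=c\ell$. Gronwall's inequality bounds both $|X_t-\varphi_tx|$ and $\|J_t-D\varphi_t(x)\|$ on $[0,2m]$ by $Ce^{Cm-\ell}\sup_{t\le2m}|B_t|$. Also $\|D\varphi_t^{-1}\|\le e^{Cm}$. For every small enough $c$, it follows that in probability, uniformly in $t\le2m$,
$$|X_t-\varphi_tx|\to0,\qquad J_tD\varphi_t(x)^{-1}\to I. \tag{7}$$
By Oseledets' theorem, $\log\|J_t\|_{(k)}=t\chi^{(k)}(x)+o(\ell)$ for $t=m$ and $t=2m$.

The points $X_m$ and $\varphi_mx$ are both uniform, and they are close. By Lusin's theorem and invariance, $\chi^{(k)}(X_m)-\chi^{(k)}(x)\to0$ in probability. The number of blocks of length $m$ in $[0,K\ell]$ is bounded, so stationarity gives, for all of them,
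$$\log\|J_{im,(i+j)m}\|_{(k)}=jm\,\chi^{(k)}(x)+o(\ell),\qquad j=1,2. \tag{8}$$
Submultiplicativity now gives the required upper bound when $r,s\in m\mathbb N$.

For the lower bound, first suppose $\chi_k(x)>\chi_{k+1}(x)$. Let $g_i$ be $\wedge^kJ_{im,(i+1)m}$ divided by its norm. Its second singular value is $s_{k+1}/s_k$. By (8), there are unit vectors $u_i,v_i$ with
$$\|g_i-u_iv_i^\top\|\le e^{-m(\chi_k-\chi_{k+1})+o(\ell)} .$$
Also by (8), $\|g_{i+1}g_i\|=e^{o(\ell)}$, so $|\langle v_{i+1},u_i\rangle|=e^{o(\ell)}$. A product of boundedly many consecutive $g_i$ is exponentially close to the product of their rank-one parts. It therefore has norm $e^{o(\ell)}$, which is the lower bound.

The cases $k=0,d$ are trivial. The remaining $k$ follow because $k\mapsto\log\|J\|_{(k)}$ is concave, while $k\mapsto\chi^{(k)}$ is affine between gaps. Finally, rounding $r,s$ to $m\mathbb N$ changes the quantities by at most $Cc\ell$, and $c$ is arbitrarily small. ∎

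### B.3 Slow directions are free

**Lemma 5.** *Let $T=\ell/\theta$, and let $z(x)\in E_\theta(x)$ be bounded and measurable. There are rules for $z(x)$ whose size, multiplied by $\sqrt\lambda$, tends to zero in measure as a function of $x$.*

*Proof.* Let $k=\#\{i:\chi_i(x)\ge\theta\}$. Since the exponents sum to zero, $k<d$. Fix $\theta'\in(0,\theta)$. It suffices to treat those $x$ with $\chi_{k+1}(x)\le\theta'$, because these sets exhaust almost all of $\mathbb T$ as $\theta'\uparrow\theta$. Define $\alpha>0$ by $\theta'T=(1-4\alpha)\ell$. Below, $z$ and $k$ are held fixed when we differentiate.

*Step 1: anticipating rules.* Let $V$ be a bounded $C^1$ functional of the path, with values in $\mathbb R^d$ and bounded derivative. Apply backpropagation and the closing rule to $FV_i$, in the coordinate direction $e_i$, and subtract:
$$\mathbb E\big[D(FV_i)[(s\wedge1)J_se_i]-FV_iS_i^0\big]=0 .$$
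Summing over $i$ and adding (6) gives the following rule for $z$:
$$\psi_s=(1-s)_+J_sz+(s\wedge1)J_sV,\qquad S=\langle z-V,S^0\rangle+\sum_iDV_i[(s\wedge1)J_se_i]. \tag{9}$$
We will choose $V$ close to $z$ so that $J_sV$ grows slowly.

*Step 2: a Green function.* Let $U\in\mathbb R^{d\times k}$ and $W\in\mathbb R^{k\times d}$ be standard Gaussian matrices, independent of everything else. Put $\Delta=\det(WJ_TU)$. Where $\Delta\ne0$, define
$$\Pi_r=J_rU(WJ_TU)^{-1}WJ_{r,T},\qquad\Gamma(s,r)=e^{-\theta'(s-r)}J_{r,s}\big(\mathbf 1_{s\ge r}I-\Pi_r\big).$$
If $k=0$, take $\Pi=0$ and $\Delta=1$.

Let $\mathcal N=\|\Gamma\|_{L^2([0,T]^2)}$. On either side of the diagonal, $\|\Gamma\|$ changes by a bounded factor over unit distances. Hence $\sup\|\Gamma\|\le C\mathcal N$. Set $v=(I-\Pi_0)z=\Gamma(0,0)z$. Then
$$|J_sv|=e^{\theta's}|\Gamma(s,0)z|\le C\mathcal Ne^{(1-4\alpha)\ell}. \tag{10}$$

Without its exponential weight, $\Gamma$ is the Green function of $\partial_s-A_s$ for the boundary conditions $y_0\in\operatorname{range}U$ and $Wy_T=0$. Differentiating this boundary value problem along a path perturbation $\xi$ gives
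$$D\Gamma[\xi](s,r)=\int_0^T\Gamma(s,u)\,D^2b(X_u)[\xi_u]\,\Gamma(u,r)\,du. \tag{11}$$
Thus $|D\mathcal N[\xi]|+|Dv[\xi]|\le CT\mathcal N^2\|\xi\|_\infty$.

The perturbations $J_se_i$ in (9) can be much larger than $\lambda^{-1/2}$, but their growth cancels in the trace. By (11) and the symmetry of $D^2b$,
$$\sum_iDv_i[(s\wedge1)J_se_i]=-\int_0^T(u\wedge1)\operatorname{Tr}\big(\Pi_u\,D^2b(X_u)[J_uv]\big)\,du. \tag{12}$$

*Step 3: a cutoff.* Let $\zeta_0:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$\zeta=\zeta_0(e^{-\alpha\ell}\mathcal N)\,\zeta_0(|z-v|^2),\qquad V=\zeta v .$$
For fixed full-rank $U,W$, a bound on $\Pi_0$ gives a bound on $(WJ_TU)^{-1}$. So $\zeta$ vanishes near $\{\Delta=0\}$, and $V$ extends by zero to a functional allowed in Step 1.

On the support of $\zeta$ we have $\mathcal N\le2e^{\alpha\ell}$. The last sum in (9) equals $D\zeta[(s\wedge1)J_sv]$ plus $\zeta$ times (12). By (10)–(12), it is at most $CTe^{(1-\alpha)\ell}$ in absolute value. Also $|\psi_s|\le Ce^{(1-3\alpha)\ell}$. These constants do not depend on $U,W$. By Hölder's inequality and (6),
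$$\sqrt\lambda\cdot\text{size}\le C\|z-V\|_{L^4}+C(1+L)Te^{-\alpha\ell}.$$
Since $|z-V|$ is bounded, it remains to show that $V\to z$ in probability.

*Step 4: the cutoff is rarely active.* We claim that, with $C$ now depending on $U,W$,
$$\begin{aligned}|\Delta|\,\|J_{r,s}(I-\Pi_r)\|&\le C\|J_{s,T}\|_{(k)}\|J_{r,s}\|_{(k+1)}\|J_r\|_{(k)}&&(r\le s),\\ |\Delta|\,\|J_{r,s}\Pi_r\|&\le C\|J_{r,T}\|_{(k)}\|J_{s,r}\|_{(k-1)}\|J_s\|_{(k)}&&(s\le r,\ k\ge1).\end{aligned}$$
The first follows from the Schur complement identity, for unit vectors $e,e'$:
$$\Delta\,e^\top J_{r,s}(I-\Pi_r)e'=\det\left(\begin{bmatrix}WJ_{s,T}\\e^\top\end{bmatrix}J_{r,s}\begin{bmatrix}J_rU&e'\end{bmatrix}\right).$$
For the second, replace $J_sU$ and $WJ_{r,T}$ by orthonormal frames $\hat U,\hat W$ with the same column and row spaces. Then $J_{r,s}\Pi_r=\hat U(\hat WJ_{s,r}\hat U)^{-1}\hat W$. Its norm is at most $\|J_{s,r}\|_{(k-1)}/|\det(\hat WJ_{s,r}\hat U)|$. Moreover, $|\Delta|\le C\|J_{r,T}\|_{(k)}\|J_s\|_{(k)}|\det(\hat WJ_{s,r}\hat U)|$. This proves the claim.

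Given the path, $\Delta/\|J_T\|_{(k)}$ belongs to a compact family of nonzero polynomials in $(U,W)$. It is therefore bounded away from zero in probability. Lemma 4 now gives, uniformly in $r,s$,
$$\|J_{r,s}(I-\Pi_r)\|\le e^{(s-r)\chi_{k+1}+o(\ell)}\quad(r\le s),\qquad\|J_{r,s}\Pi_r\|\le e^{-(r-s)\chi_k+o(\ell)}\quad(s\le r).$$
Since $\chi_{k+1}\le\theta'<\theta\le\chi_k$, we obtain $\mathcal N\le e^{o(\ell)}$.

Finally, take $m=c\ell\le T$ as in (7). Then $|J_mz|\le e^{m\theta'+o(\ell)}$, so
$$|z-v|=|J_{m,0}\Pi_mJ_mz|\le e^{-m(\theta-\theta')+o(\ell)}\to0 .$$
Hence $\zeta=1$ with probability tending to one, and $V\to z$. ∎

**Proposition 1** (Upper bound). *If $\operatorname{div}b=0$, then for every $L$ and $\theta>0$,*
$$\limsup_{\lambda\to0}\ \lambda\int\mathcal C_L(x,\ell/\theta)\,dx\le2\Sigma(\theta-).$$

*Proof.* Fix $H$, and let $z_i(x)\in E_\theta(x)$ be the minimizers in Lemma 3. They are bounded and measurable. Use Lemma 2 for $\sigma_i-z_i$ and Lemma 5 for $z_i$, and add the rules. This shows that $(\lambda\mathcal C_L-\mathcal E_H)_+\to0$ in measure. By (6), $\lambda\mathcal C_L$ is bounded. Integrate, let $H\to\infty$, and apply Lemma 3. ∎

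### B.4 From risk to information

In B.4 and B.5, $b$ is arbitrary and $\lambda\in(0,1]$. Let $q$ be a probability density supported in the ball of radius $\delta$, equal to the fourth power of a smooth function. Then $\int|\nabla\log q|^4q<\infty$. Put $\kappa=\int|\nabla\log q|^2q$.

Given positive times $\mathbf t$, let $Y_j$ be $X_{t_j}$ plus independent noise of density $q$. Define
$$Q_y(X)=\prod_jq(y_j-X_{t_j}),\qquad p_x(y)=\mathbb E_xQ_y(X),\qquad\rho(y)=\sigma^\top\nabla_x\log p_x(y).$$
By ellipticity, $p_x(y)$ is smooth and positive.

**Lemma 6.** *(i) $\mathbb E_x|\rho(Y)|^2\le\mathcal C_{\sqrt\kappa}(x,T)$ and $\lambda^2\,\mathbb E_x|\rho(Y)|^4\le C_q$.*

*(ii) For each $\varepsilon>0$ there is $N_0=N_0(q,\varepsilon)$ such that, whenever $L^2\ge(d+1)\kappa$ and $N\ge N_0$,*
$$\lambda NR_{\mathbf t}(x)\ge\lambda\,\mathbb E_x|\rho(Y)|^2-\varepsilon .$$

*Proof.* Let $\beta_j=-(\nabla\log q)(Y_j-X_{t_j})$. These vectors are independent of each other and of $X$. They are centered, with covariance at most $\kappa I$.

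(i) Applying a rule to $F=Q_y$ gives
$$\partial_z\log p_x(Y)=\mathbb E\Big[S+\sum_j\langle\beta_j,\psi_{t_j}\rangle\,\Big|\,Y\Big].$$
Jensen's and Minkowski's inequalities give the first bound. The closing rule gives the second.

(ii) Fix $x$, a large $K$ and a small $\eta$. Let $\tilde\rho=\sqrt\lambda\,\rho\,\mathbf 1\{\sqrt\lambda|\rho|\le K\}$ and $\iota=\mathbb E|\tilde\rho(Y)|^2$. By (i), $\iota$ is bounded and $\iota\ge\lambda\mathbb E|\rho|^2-C_q/K^2$.

For $\vartheta\in\mathbb R^d$ with $|\vartheta|\le\eta/K$, define the smooth cost
$$F_\vartheta(X)=\int\langle\vartheta,\tilde\rho(y)\rangle\,Q_y(X)\,dy .$$
We have $\nabla_jF_\vartheta=\mathbb E[\langle\vartheta,\tilde\rho\rangle\beta_j|X]$. Bessel's inequality gives
$$F_\vartheta^2+\kappa^{-1}\sum_j|\nabla_jF_\vartheta|^2\le\mathbb E[\langle\vartheta,\tilde\rho\rangle^2|X]\le\eta^2. \tag{13}$$

Let $\hat F$ and $\hat g_j$ have independent Gaussian errors with covariances $1-\eta^2$ and $\kappa I$. Then (2) holds. By the first inequality in (13), the Fisher information about $\vartheta$ in one rollout has trace at most $\iota/(1-\eta^2)$. The target is $\gamma(\vartheta)=\lambda^{-1/2}\mathbb E[\tilde\rho\tilde\rho^\top]\vartheta$, whose divergence in $\vartheta$ is $\lambda^{-1/2}\iota$.

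We now use the van Trees argument (Gill and Levit, 1995). Put a smooth prior on the ball of parameters, compactly supported and with finite Fisher information of trace $\mathcal J$. Let $\pi$ be the joint density of $\vartheta$ and the data. Integration by parts gives
$$\mathbb E\langle\hat\gamma-\gamma(\vartheta),\nabla_\vartheta\log\pi\rangle=\lambda^{-1/2}\iota$$
for every estimator of finite risk. By Cauchy–Schwarz,
$$\lambda NR_{\mathbf t}(x)\ge\frac{\iota^2}{\iota/(1-\eta^2)+\mathcal J/N}\ge(1-\eta^2)\iota-\frac{\mathcal J}N .$$
Choose $K$ large, $\eta$ small, and then $N_0$ large. ∎

Let $\mathcal F(r)=\int\mathbb E_x|\rho(Y)|^2\,\mu_\lambda(dx)$ for the observation times $\{r,r-1,\dots\}\cap(0,\infty)$. Let $\mathcal I_n=I(X;Y\mid X_0)$ be the conditional mutual information for the times $1,\dots,n$, with $X_0\sim\mu_\lambda$.

**Lemma 7.** $\displaystyle\mathcal I_n=\frac\lambda2\int_0^n\mathcal F(r)\,dr$.

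*Proof.* Fix $y$. Let $p_t(x,y)=\mathbb E[\prod_{j>t}q(y_j-X_j)\mid X_t=x]$, and put
$$Z_t=p_t(X_t,y)\prod_{j\le t}q(y_j-X_j).$$
This is a bounded continuous martingale with $Z_n=Q_y(X)$. Between integer times, $dZ=\sqrt\lambda\,Z\langle\sigma^\top\nabla\log p_t,dB\rangle$. Apply Itô's formula to $(Z+\eta)\log(Z+\eta)$ and let $\eta\downarrow0$:
$$\mathbb E[Z_n\log Z_n-Z_0\log Z_0]=\frac\lambda2\int_0^n\mathbb E\big[Z_t\,|\sigma^\top\nabla\log p_t(X_t,y)|^2\big]dt .$$
Now integrate over $y$. The left side becomes $\mathcal I_n$. Since $X_t\sim\mu_\lambda$, the integrand on the right becomes $\mathcal F(n-t)$. ∎

### B.5 Expansion produces information

**Lemma 8.** *For every $\varepsilon>0$ there are $\delta>0$ and $C$ such that, for all $n\ge1$ and $\lambda\in(0,1]$,*
$$\mathcal I_n\ge\mathbb E\sum_i\big(\log s_i(J_{1,n})-\ell\big)_+-\varepsilon n-C .$$

*Proof.* Let $B'$ denote the Brownian increments after time $1$. Given $B'$, let $\Phi_j$ be the diffeomorphism taking $X_1$ to $X_j$. Given also $Y$, the point $X_1$ lies in
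$$\mathcal B=\{\xi\in\mathbb T:\operatorname{dist}(\Phi_j\xi,Y_j)\le\delta\ \text{ for }1\le j\le n\}.$$

*Step 1: volume growth.* We claim that, for small $\delta$, every translate $\mathcal V$ of a $k$-dimensional coordinate subtorus satisfies
$$\operatorname{vol}_k\Phi_n(\mathcal V\cap\mathcal B)\le Ce^{\varepsilon n}. \tag{14}$$
The noise is additive. So the flow maps over $p$ time units have derivatives of each order bounded independently of $B'$ and $\lambda$. Their first derivatives are at most $e^{p\|Db\|_\infty}$.

Lift these maps to $\mathbb R^d$ and magnify space by $1/\delta$. For $\delta\le\delta(p,r)$, the derivatives of orders $2,\dots,r$ become at most one. The composition of such a map with an $r$-chart then has $|\cdot|_r\le C(r,d)e^{p\|Db\|_\infty}$. For small $\delta$, its image meets at most one lift of the next observation ball.

By the Yomdin–Gromov lemma, each block of $p$ steps multiplies the number of charts needed to cover the surviving image by at most $C'(r,d)e^{pd\|Db\|_\infty/r}$. Choose $r$ large, then $p$ large, so that this factor is at most $e^{\varepsilon p}$. Then choose $\delta$. We start with a bounded number of charts, each chart has volume at most one, and a last incomplete block costs a constant factor. This proves (14).

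*Step 2: entropy.* Write $\operatorname{Ent}$ for differential entropy on $\mathbb T$. Since $B'$ is independent of $(X_0,X_1)$, the chain rule gives
$$\mathcal I_n\ge\operatorname{Ent}(X_1|X_0)-\operatorname{Ent}(X_1|X_0,B',Y). \tag{15}$$

On $[0,1]$, the lifted process $X_t-\varphi_tX_0$ and its drift have mean square at most $C\lambda$. By Girsanov's theorem, its relative entropy with respect to $\sqrt\lambda\sigma B$ is at most $C$. The density of $\sqrt\lambda\sigma B_1$ on $\mathbb T$ is at most $Ce^{d\ell}$. Hence
$$\operatorname{Ent}(X_1|X_0)\ge-d\ell-C. \tag{16}$$

For the other term, consider the weight
$$w(\xi)=\mathbf 1_{\mathcal B}(\xi)\ \max_k\big(e^{-k\ell}\|D\Phi_n(\xi)\|_{(k)}\big)\ \prod_{i=1}^d\exp\big(-e^{\ell}\operatorname{dist}(\xi_i,(\varphi_1X_0)_i)\big).$$
Bound the maximum by a sum, and use $\|D\Phi_n\|_{(k)}\le\sum_{|I|=k}|\wedge_{i\in I}\partial_i\Phi_n|$. For each $I$, integrate first over the coordinates in $I$. There we bound the exponential factors by one and use the area formula with (14). Each remaining coordinate contributes at most $2e^{-\ell}$. Thus $\int w\le Ce^{\varepsilon n-d\ell}$.

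The logarithm of the maximum in $w(X_1)$ equals $\sum_i(\log s_i(J_{1,n})-\ell)_+$. The expected logarithm of the product is at least $-C$. Gibbs' inequality, applied with the density $w/\int w$, gives
$$\operatorname{Ent}(X_1|X_0,B',Y)\le\varepsilon n-d\ell+C-\mathbb E\sum_i\big(\log s_i(J_{1,n})-\ell\big)_+ .$$
Combine this with (15) and (16). ∎

### B.6 Proofs of the theorems

**Proof of Theorem 1.** The upper bound is (5) together with Proposition 1.

For the lower bound, fix $\eta\in(0,1)$. Take $\delta$ from Lemma 8 with $\varepsilon=\eta^2$, and let $n=\lfloor\ell/\theta\rfloor$. Lemmas 4, 7 and 8, with bounded convergence, give
$$\liminf_{\lambda\to0}\int_0^{1/\theta}\frac\lambda2\mathcal F(\tau\ell)\,d\tau\ \ge\ \int\sum_i\Big(\frac{\chi_i}\theta-1\Big)_+dx-\frac{\eta^2}\theta\ =\ \int_0^{1/\theta}\Sigma(1/\tau)\,d\tau-\frac{\eta^2}\theta .$$

By Lemma 6(i), $\lambda\mathcal F$ is bounded. By Lemma 6(i) and Proposition 1, $\limsup\frac\lambda2\mathcal F(\tau\ell)\le\Sigma(1/\tau)$ for all but countably many $\tau$. Use the reverse Fatou lemma to subtract the integral over $[0,(1-\eta)/\theta]$. This leaves
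$$\liminf_{\lambda\to0}\int_{(1-\eta)/\theta}^{1/\theta}\frac\lambda2\mathcal F(\tau\ell)\,d\tau\ \ge\ \frac\eta\theta\Big(\Sigma\big(\tfrac\theta{1-\eta}\big)-\eta\Big).$$

Hence, for all small $\lambda$, some $r\le T$ satisfies $\lambda\mathcal F(r)\ge2\Sigma(\theta/(1-\eta))-4\eta$. Lemma 6(ii) gives $\mathcal R\ge\lambda\mathcal F(r)-\eta$ for $L\ge L_0$ and $N\ge N_0$, with thresholds independent of $\lambda$. Since $\Sigma$ is right-continuous, a small enough $\eta$ proves the claim. ∎

**Proof of Theorem 2.** Choose $\theta>0$ with $\Sigma(\theta)\ge h_{\rm KS}-\varepsilon/4$, and put $K=1/\theta$. The lower bound follows from Theorem 1, applied with $\varepsilon/2$, and monotonicity in $T$.

Algorithm 1 is the rule of Lemma 2 for the directions $\sigma_i$, so it is unbiased. Its normalized risk is at most $\int\operatorname{Tr}(aP_H)\,dx+o(1)$, uniformly in $T$ and $N$. By Lemma 3 with $E=\{0\}$, this integral is at most $2h_{\rm KS}+\varepsilon/2$ for large $H$. ∎

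**Proof of Theorem 3.** (i) The sequence $\mathbb E\sum_i\log^+s_i(J_n)$ is subadditive, with growth rate $\Sigma_\lambda$. It is therefore at least $n\Sigma_\lambda$. Apply Lemmas 7 and 8 with $n=\lfloor T\rfloor$ and tolerance $\varepsilon/8$. Some $r\le T$ then satisfies
$$\frac\lambda2\mathcal F(r)\ge\frac{(n-1)\Sigma_\lambda-d\ell-C}n-\frac\varepsilon8 .$$
Since $\Sigma_\lambda\le d\|Db\|_\infty$, the right side is at least $\Sigma_\lambda-\varepsilon/4$ when $T\ge K(1+\ell)$ and $K$ is large. Lemma 6(ii), applied with $\varepsilon/2$, concludes.

(ii) Passing to the limit in the stationarity equation shows that $\nu$ is $\varphi$-invariant. The function $\operatorname{Tr}(aP_H)$ is continuous. So (5) and Lemma 2 give $\limsup\sup_{T,N}\mathcal R\le\int\operatorname{Tr}(aP_H)\,d\nu$ for each $H$. Let $H\to\infty$ and apply Lemma 3 with $E=\{0\}$. ∎
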